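\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\p}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\bip}[1]{\langle\!\langle #1\rangle\!\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Index-One Characterization of the Domain of
Attraction Boundary Based on Wandering Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a power system recovers from a fault is decided by the domain of
attraction of its operating point. Wu, Zhang, Zhu, Liu, Lin and Tang showed that
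the boundary of this domain is the closure of the union of the stable manifolds
of the index-one equilibria and periodic orbits on it. They assume finiteness,
boundedness, hyperbolicity and transversality conditions along the boundary, and
that a homeomorphism carries the boundary onto a hypersurface. Their proof rests
on a decomposition theorem of Fisher and Hiskens. Under the same assumptions, we
give a short proof that includes the decomposition and uses only textbook facts.
The main point is that a single wandering point on each unstable manifold
produces a strict inclusion between closures of stable manifolds. We also
reprove the stability theorem of Wu et al.\ for the perturbed gentlest ascent
dynamics, under their spectral assumptions and for small viscosity, by solving
the equation explicitly.\\
\textbf{Keywords:} Domain of attraction boundary, Stable manifold, Wandering
point, Inclination lemma, Gentlest ascent dynamics, Oja flow
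\end{abstract}

\section{Introduction}

A power system is transiently stable when its state, at the moment a fault is
cleared, lies in the domain of attraction (DOA) of the post-fault equilibrium.
Geometric methods compute the boundary of this set from the critical elements
(equilibria and periodic orbits) that it contains. It is therefore important to
know which critical elements are needed.

The description of the DOA boundary as a union of stable manifolds goes back to
Chiang, Hirsch and Wu \cite{CHW} and to Zaborszky et al.\ \cite{ZHZL}. Fisher
and Hiskens \cite{FH1} disproved a lemma of \cite{CHW} according to which the
unstable dimension drops along every transverse connection between periodic
orbits. They then proved the decomposition under revised hypotheses
\cite[Section 5]{FH2}. That proof uses a neighborhood lemma established in an
appendix, and follows heteroclinic sequences whose finiteness is shown
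separately. The special role of index one is familiar from the theory of
quasi-stability boundaries \cite{ZHZL,CA}.

Recently, Wu et al.\ \cite[Theorem 3.2]{Wu} proved that, under assumptions
\textbf{A1}--\textbf{A5} below, the DOA boundary is the closure of the union of
the stable manifolds of its index-one critical elements. They quote the theorem
of Fisher and Hiskens and add an argument with null sets on a homeomorphic copy
of the boundary. This is the theorem on which their method is based. To compute
the unstable direction of a periodic orbit, they also add viscosity to the
gentlest ascent dynamics (GAD) of E and Zhou \cite{EZ}. They prove its stability
by energy estimates under spectral assumptions \textbf{A6}--\textbf{A8}
\cite[Theorem 4.3]{Wu}.

This paper proves the index-one theorem without using any result of
\cite{CHW,FH2,Wu}. We show that the closure of each stable manifold on the
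boundary is \emph{strictly} contained in another such closure or in the closure
of the DOA. As there are finitely many of these sets, all of them lie in the
closure of the DOA. No neighborhood lemma, comparison of dimensions along
connections, or separate exclusion of cycles is required. Density of the
index-one manifolds then follows by crossing the boundary with parallel
segments. This step needs only the first half of \textbf{A5}. For the perturbed
GAD, a solution formula replaces the energy functional, the commutator and
remainder estimates, and the continuation argument.

The ingredients are classical, and our contribution is their arrangement.
Ordering critical elements by the closures of their invariant manifolds, and
producing nonwandering points with the inclination lemma, come from Smale
\cite{Smale} and Palis \cite{Palis}. The exit-point construction is that of the
Butler--McGehee lemma (see \cite{FW}), and its conclusion is close to
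\cite[Lemma 5.2]{FH2}. The segment argument is the usual proof that a set of
codimension two cannot disconnect a ball. The perturbed GAD is an Oja flow
\cite{Oja}, whose explicit solution is well known for matrices \cite{YHM},
including nonsymmetric ones \cite{TO}.

Section \ref{sec:boundary} treats the DOA boundary. Section \ref{sec:gad}, which
is independent of it, treats the perturbed GAD. Section \ref{sec:conclusion}
gives a summary.

\section{Stable Manifolds on the Domain of Attraction Boundary}
\label{sec:boundary}

\subsection{Assumptions and Standard Facts}

Let $M$ be $\R^n$ or a compact Riemannian $n$-manifold, and let $f$ be a
complete $C^1$ vector field on $M$ with flow $\phi_t$. For a critical element
$Y$, the sets $W^s(Y)$ and $W^u(Y)$ consist of the points whose forward,
respectively backward, orbits tend to $Y$. The \emph{index} of a hyperbolic $Y$
counts its eigenvalues of positive real part or, for a periodic orbit, its
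Floquet multipliers of modulus greater than one. A point is \emph{wandering} if
it has an open neighborhood $V$ with $\phi_t(V)\cap V=\emptyset$ for all large
$t$. The remaining points form the nonwandering set $\Omega$.

Let $p$ be an asymptotically stable equilibrium and $\A=W^s(p)$ its DOA. The set
$\A$ is open and invariant, so $\p\A=\cl\A\setminus\A$ is closed, invariant and
nowhere dense. Let $\{Y_i:i\in I\}$ be the critical elements in $\p\A$, and let
$I_1\subset I$ label those of index one. The assumptions of \cite{Wu} are the
following.
\begin{itemize}
\item[\textbf{A1}] In some open neighborhood of $\p\A$, the set $\Omega$
consists of finitely many critical elements.
\item[\textbf{A2}] Every forward orbit in $\p\A$ is bounded.
\item[\textbf{A3}] Every $Y_i$ is hyperbolic.
\item[\textbf{A4}] $W^u(Y_i)$ is transverse to $W^s(Y_j)$ for all $i,j\in I$.
\item[\textbf{A5}] Some homeomorphism $h$ of $M$ maps $\p\A$ onto an embedded
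$(n-1)$-dimensional submanifold. It also maps each $W^s(Y_i)$ onto an immersed
submanifold of the same dimension.
\end{itemize}

We use three textbook facts about flows \cite{PdM}.
\begin{itemize}
\item[\textbf{F1}] (Limit sets.) A bounded forward or backward orbit tends to
its limit set, which is a nonempty compact connected subset of $\Omega$.
\item[\textbf{F2}] (Stable manifold theorem.) If $Y$ is hyperbolic of index $k$,
then $W^s(Y)$ and $W^u(Y)$ are injectively immersed $C^1$ submanifolds, and
$\dim W^s(Y)=n-k$.
\item[\textbf{F3}] (Inclination lemma.) Let $Y$ be hyperbolic. Let $S$ be a
forward invariant open set or the unstable manifold of a hyperbolic critical
element. If $S$ meets $W^s(Y)$ transversely at some point, then
$W^u(Y)\subset\cl S$. The same holds with time reversed.
\end{itemize}
In \textbf{F3}, transversality is automatic when $S$ is open. The lemma is
usually stated at a hyperbolic fixed point of a $C^1$ local diffeomorphism: the
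iterates of a disc meeting the stable manifold transversely accumulate on the
whole local unstable manifold \cite[Chapter 2, \S7]{PdM}. For an equilibrium,
apply this to $\phi_1$. For a periodic orbit, flow the intersection point to a
cross-section and use the return map. Since $f$ is tangent to both $S$ and
$W^s(Y)$, their traces are transverse in the section. In both cases, forward
invariance of $\cl S$ extends the conclusion to all of $W^u(Y)$.

\subsection{The Index-One Theorem}

By \textbf{A1}, the set $\Omega\cap\p\A$ is the finite disjoint union of the
compact sets $Y_i$. By \textbf{A2} and \textbf{F1}, each forward orbit in $\p\A$
therefore tends to one of them. Writing $\mathcal C=\{p\}\cup\{Y_i:i\in I\}$, we
obtain
\begin{equation}\label{eq:cover}
\cl\A\subset\bigcup_{Z\in\mathcal C}W^s(Z).
\end{equation}

\begin{lemma}\label{lem:strict}
Assume \textbf{A1}--\textbf{A4}. For each critical element $Y\subset\p\A$ there
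is $Z\in\mathcal C$ with
\[
\cl W^s(Y)\subsetneq\cl W^s(Z).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. A wandering point $q\in W^u(Y)\cap\cl\A$.}
By \textbf{A1}, $Y$ has a compact neighborhood $U$ with $U\cap\Omega=Y$. In
particular $p\notin U$. Take $x_k\in\A\cap\operatorname{int}U$ converging to a
point of $Y$. The forward orbit of $x_k$ tends to $p$, so it reaches $\p U$ at a
first time $t_k$. Since $Y$ is invariant and the flow is continuous,
$t_k\to\infty$. Along a subsequence, $\phi_{t_k}(x_k)\to q\in\p U\cap\cl\A$, and
\[
\phi_{-t}(q)=\lim_{k\to\infty}\phi_{t_k-t}(x_k)\in U,\qquad\forall t\ge0.
\]
Hence $q\in W^u(Y)$ by \textbf{F1}. As $q\in U\setminus Y$, it is wandering.

\noindent\textbf{Step 2. Inclusion.}
By \eqref{eq:cover}, $q\in W^s(Z)$ for some $Z\in\mathcal C$. At $q$, the
manifold $W^s(Z)$ is transverse to $W^u(Y)$, by \textbf{A4} if $Z\ne p$ and by
openness if $Z=p$. Thus \textbf{F3}, with time reversed, gives
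$W^s(Y)\subset\cl W^s(Z)$.

\noindent\textbf{Step 3. Strictness.}
Since $q$ is wandering, there are an open set $V\ni q$ and a time $\tau$ such
that the forward invariant open set $S=\bigcup_{t>\tau}\phi_t(V)$ misses $V$. If
$V$ met $W^s(Y)$, then so would $S$, and \textbf{F3} would give
$q\in W^u(Y)\subset\cl S$. This is impossible, so
$q\in W^s(Z)\setminus\cl W^s(Y)$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.2]{Wu}}]\label{thm:main}
Under \textbf{A1}--\textbf{A5},
\begin{equation}\label{eq:main}
\p\A=\cl\Big(\bigcup_{i\in I_1}W^s(Y_i)\Big).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1. Decomposition.}
Start from any $Y_i$ and apply Lemma \ref{lem:strict} repeatedly. The closures
increase strictly and $\mathcal C$ is finite, so we arrive at $p$. Hence
$W^s(Y_i)\subset\cl\A$. Since $W^s(Y_i)$ misses $\A$, \eqref{eq:cover} yields
\begin{equation}\label{eq:decomp}
\p\A=\bigcup_{i\in I}W^s(Y_i).
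\end{equation}
This proves ``$\supset$'' in \eqref{eq:main}. It also shows that no $Y_i$ has
index zero, because $\p\A$ has no interior.

\noindent\textbf{Step 2. Density.}
Let $x\in\p\A$. Compose $h$ with the last coordinate of a chart that flattens
$h(\p\A)$ at $h(x)$. This gives a continuous function $g$ near $x$ that vanishes
exactly on $\p\A$ and takes both signs arbitrarily close to $x$. In any small
coordinate ball $V$ about $x$, choose $a,b$ with $g(a)<0<g(b)$. Let $\pi$ be the
orthogonal projection onto $(b-a)^\perp\cong\R^{n-1}$.

For all small $z\in(b-a)^\perp$, the function $g$ changes sign on the segment
$[a+z,b+z]\subset V$, so this segment meets $\p\A$. Thus $\pi(V\cap\p\A)$
contains a neighborhood of $\pi(a)$ and has positive measure in $\R^{n-1}$. If
$Y_i$ has index at least two, then $\pi(V\cap W^s(Y_i))$ is a $C^1$ image of a
manifold of dimension at most $n-2$, and has measure zero. By \eqref{eq:decomp},
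$V$ must meet $W^s(Y_i)$ for some $i\in I_1$.
\end{proof}

Identity \eqref{eq:decomp}, obtained from \textbf{A1}--\textbf{A4} alone, is the
theorem of Fisher and Hiskens quoted as \cite[Theorem 3.1]{Wu}. Step 2 alone
takes the place of the proof written in \cite{Wu}.

\begin{remark}\label{rem:sharp}
The second sentence of \textbf{A5} was not used. In fact, under
\textbf{A1}--\textbf{A4}, identity \eqref{eq:main} holds if and only if every
open set meeting $\p\A$ contains a $C^1$ coordinate ball $V$ for which
$V\setminus\p\A$ is disconnected. For sufficiency, run Step 2 with $a$ and $b$
in different components of $V\setminus\p\A$. For necessity, note that by
\eqref{eq:main} the open set contains an embedded $C^1$ disc of dimension $n-1$
lying in $\p\A$. In a chart flattening this disc, it bisects a small ball. Both
halves contain points outside the nowhere dense set $\p\A$.
\end{remark}

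\section{Stability of the Perturbed GAD System}
\label{sec:gad}

\subsection{Assumptions and the Linear Equation}

Let $\gamma$ be a $T$-periodic orbit of index one in $\R^n$, and put
$J(t)=Df(\gamma(t))$. We take $J$ to be $C^1$, as is implicit in \cite{Wu},
where $\p_tJ$ is used. Let $H^m$ be the Sobolev space of $T$-periodic
$\mathbb C^n$-valued functions, with
\[
\|u\|_m^2=T\sum_{k\in\mathbb Z}(1+k^2)^m|\hat u_k|^2,\qquad
\bip{u,v}=\int_0^Tu(t)\cdot v(t)\,dt .
\]
Here $\|\cdot\|_0$ is the $L^2$ norm and $\bip{\cdot,\cdot}$ is complex
bilinear. For $\ep>0$, the operators
\[
L=J-\p_t+\ep\p_t^2,\qquad L^*=J^\top+\p_t+\ep\p_t^2
\]
with domain $H^2$ are adjoint to each other in $H^0$. The perturbed GAD system
is
\begin{equation}\label{eq:gad}
\p_sv=Lv-\bip{v,Lv}\,v,
\end{equation}
and the adjoint system has $L^*$ in place of $L$. Solutions are understood to be
continuous in $H^2$ and $C^1$ in $H^0$ as functions of $s$.

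The unstable Floquet exponent $\la_1>0$ is an eigenvalue of both operators at
$\ep=0$. The assumptions of \cite{Wu} are the following.
\begin{itemize}
\item[\textbf{A6}] The eigenvalues and eigenvectors of $L$ and $L^*$ are
analytic continuations in $\ep$ of those at $\ep=0$. The branch through $\la_1$
is denoted $\la_1^\ep$, with eigenvectors $v_1^\ep$ and $w_1^\ep$.
\item[\textbf{A7}] For $0<\ep<\ep_0$, the eigenvalues of $L$ are algebraically
simple, its eigenvectors form a Riesz basis of $H^0$, and
$\la_1^\ep,v_1^\ep,w_1^\ep$ are real.
\item[\textbf{A8}] For $0<\ep<\ep_0$, every other eigenvalue has real part at
most $\la_1^\ep-\delta$, where $\delta=\delta(\ep)>0$.
\end{itemize}
Normalize $\|v_1^\ep\|_0=\|w_1^\ep\|_0=1$. We use \textbf{A6} only to take
$\ep_0$ so small that $\la_1^\ep>0$ for $0<\ep<\ep_0$. This choice is tacit in
\cite{Wu}, and it is necessary. Indeed, on the line $v=av_1^\ep$, equation
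\eqref{eq:gad} reads $a'=\la_1^\ep a(1-a^2)$, and $a=1$ is asymptotically stable
only if $\la_1^\ep>0$.

Fix such an $\ep$, and write $\la=\la_1^\ep$ and $v_*=v_1^\ep$. Let $(e_\alpha)$
be the Riesz basis, with eigenvalues $\kappa_\alpha$. Let $P$ be the projection
onto the $v_*$-term of the expansion in this basis, and define
\[
S(s)\sum_\alpha c_\alpha e_\alpha
=\sum_\alpha e^{(\kappa_\alpha-\la)s}c_\alpha e_\alpha,\qquad s\ge0.
\]

\begin{lemma}\label{lem:linear}
For $u\in H^2$, the function $y(s)=S(s)u$ is the unique solution of
$y'=(L-\la)y$, $y(0)=u$. For $m=0,1,2,3$, the family $S(s)$ is strongly
continuous on $H^m$, and
\begin{equation}\label{eq:linear}
\|(S(s)-P)u\|_m\le Ce^{-\delta s}\|u\|_m,\qquad\forall u\in H^m,\ s\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The Fourier symbol of $D=-\p_t+\ep\p_t^2$ has nonpositive real part and grows
quadratically. So for $\mu>0$ the map $\mu-D:H^{m+2}\to H^m$ is an isomorphism,
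and its inverse has norm at most $1/\mu$ on $H^m$. Multiplication by $J$ is
bounded on $H^0$ and $H^1$. For large $\mu$, a Neumann series therefore shows
that
\[
R=(\mu-L)^{-1}:H^m\to H^{m+2},\qquad m=0,1,
\]
is an isomorphism. Since $Re_\alpha=e_\alpha/(\mu-\kappa_\alpha)$, the operator
$L$ is diagonal in the Riesz basis, with maximal domain. The first claim follows
coefficient by coefficient, and so does the case $m=0$, by \textbf{A8}.

As $R$ commutes with $S(s)$ and $P$, the cases $m=0$ and $m=1$ imply the cases
$m=2$ and $m=3$, respectively. It remains to deduce $m=1$ from $m=0,2$. By the
Stein--Weiss interpolation theorem \cite[Theorem 5.4.1]{BL}, applied to Fourier
coefficients, a linear operator of norm at most $K$ on both $H^0$ and $H^2$ has
norm at most $K$ on $H^1$. This gives \eqref{eq:linear} for $m=1$. Strong
continuity on $H^1$ follows because $H^2$ is dense in it.
\end{proof}

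\subsection{Explicit Solution and Asymptotic Stability}

\begin{theorem}[{cf.\ \cite[Theorem 4.3]{Wu}}]\label{thm:gad}
Assume \textbf{A6}--\textbf{A8}, with $\ep_0$ chosen as above. Let
$0<\ep<\ep_0$, $m\in\{0,1,2,3\}$ and $\sigma=\min\{\delta,2\la_1^\ep\}>0$. There
are $\eta,K>0$ such that, for each $v_0\in H^2\cap H^m$ with
$\|v_0-v_1^\ep\|_m<\eta$, equation \eqref{eq:gad} has a unique solution with
$v(0)=v_0$. This solution exists for all $s\ge0$ and satisfies
\[
\|v(s)-v_1^\ep\|_m\le Ke^{-\sigma s}\|v_0-v_1^\ep\|_m .
\]
The same holds for the adjoint system and $w_1^\ep$.
\end{theorem}

\begin{proof}
\textbf{Step 1. Solution formula.}
Put
\begin{equation}\label{eq:formula}
y(s)=S(s)v_0,\qquad
r(s)=\bip{y,y}+e^{-2\la s}\big(1-\bip{v_0,v_0}\big),\qquad
v=\frac{y}{\sqrt r},
\end{equation}
with the principal square root, for as long as $\operatorname{Re}r>0$. Then
$r(0)=1$ and $r'=2\bip{y,Ly}-2\la r$. Hence $v(0)=v_0$ and
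\[
v'=(L-\la)v-\frac{r'}{2r}\,v=Lv-\bip{v,Lv}\,v .
\]
Conversely, given any solution $\tilde v$ starting at $v_0$, set
$\rho(s)=\exp\int_0^s(\bip{\tilde v,L\tilde v}-\la)$. Then $\rho\tilde v$ solves
the linear equation of Lemma \ref{lem:linear}, so it equals $y$. Moreover
$\rho^2$ solves the same linear initial value problem as $r$. Thus
$\rho=\sqrt r$ and $\tilde v=v$.

\noindent\textbf{Step 2. Convergence.}
Let $d=\|v_0-v_*\|_m\le1$ and write $Pv_0=cv_*$, so that $c=1+O(d)$. We have
$(S(s)-P)v_*=0$ and $\bip{v_*,v_*}=1$. By \eqref{eq:linear}, uniformly in
$s\ge0$,
\[
\|y-cv_*\|_m=O(de^{-\delta s}),\qquad r=c^2+O(de^{-\sigma s}).
\]
For small $d$, both $c$ and $r(s)$ stay within $1/2$ of $1$. So
\eqref{eq:formula} is valid for all $s\ge0$, and
$\sqrt r-c=(r-c^2)/(\sqrt r+c)=O(de^{-\sigma s})$. Consequently
\[
\|v-v_*\|_m=\frac{\|(y-cv_*)+(c-\sqrt r)v_*\|_m}{|\sqrt r|}=O(de^{-\sigma s}).
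\]

Finally, the system biorthogonal to $(e_\alpha)$ is a Riesz basis of
eigenvectors of $L^*$, with eigenvalues $\overline{\kappa_\alpha}$. Hence Lemma
\ref{lem:linear} and both steps apply to $L^*$ as well.
\end{proof}

If $v_0\in H^3$, then Lemma \ref{lem:linear} and \eqref{eq:formula} show that
$v$ is continuous in $H^3$ and $C^1$ in $H^1$. The pair $(v,\p_tv)$ then remains
in $\{(x,y)\in H^3\times H^2:y=\p_tx\}$ and solves \eqref{eq:gad} together with
its $t$-derivative. This is the formulation of \cite[Theorem 4.3]{Wu}. The case
$m=1$ gives asymptotic stability in the norm used in the proof there, and $m=3$
gives it in the topology of $H^3\times H^2$.

\begin{remark}
The same idea proves the instability result \cite[Theorem 4.2]{Wu}. For $\ep=0$,
let $v_1,v_j$ be real unit eigenvectors of $L$ with eigenvalues $\la_1>\la_j$.
Put $z=e^{\la_js}v_j+\theta e^{\la_1s}v_1$ with $\theta>0$. Then $z/\|z\|_0$
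solves \eqref{eq:gad}, starts arbitrarily close to $v_j$ as $\theta\to0$, and
tends to $v_1$. So $v_j$ is unstable. The adjoint case is identical.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under \textbf{A1}--\textbf{A4}, one wandering point on each unstable manifold
and two applications of the inclination lemma give the decomposition of the DOA
boundary. A projection argument then gives the index-one theorem under
\textbf{A5}, and shows that local separation by the boundary is the exact
condition needed. Under \textbf{A6}--\textbf{A8} and for small viscosity, the
perturbed GAD near its dominant eigenvector is a normalized linear flow. Its
exponential stability follows from the spectral gap and the positivity of
$\la_1^\ep$.

\begin{thebibliography}{99}

\bibitem{CHW} H.-D. Chiang, M. W. Hirsch and F. F. Wu. Stability regions of
nonlinear autonomous dynamical systems. \emph{IEEE Trans. Automat. Control},
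33:16--27, 1988.

\bibitem{ZHZL} J. Zaborszky, G. Huang, B. Zheng and T.-C. Leung. On the phase
portrait of a class of large nonlinear dynamic systems such as the power system.
\emph{IEEE Trans. Automat. Control}, 33:4--15, 1988.

\bibitem{FH1} M. W. Fisher and I. A. Hiskens. Comments on ``Stability regions of
nonlinear autonomous dynamical systems''. \emph{IEEE Trans. Automat. Control},
66:6194--6196, 2021.

\bibitem{FH2} M. W. Fisher and I. A. Hiskens. Hausdorff continuity of region of
attraction boundary under parameter variation with application to disturbance
recovery. \emph{SIAM J. Appl. Dyn. Syst.}, 21:327--365, 2022. Numbering as in
arXiv:2010.03312.

\bibitem{CA} H.-D. Chiang and L. F. C. Alberto. \emph{Stability Regions of
Nonlinear Dynamical Systems}. Cambridge University Press, 2015.

\bibitem{Wu} S. Wu, C. Zhang, A. Zhu, Y. Liu, J. Lin and Y. Tang. Calculating
domain of attraction boundary of power systems based on the gentlest ascent
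dynamics. arXiv:2605.04197, 2026.

\bibitem{EZ} W. E and X. Zhou. The gentlest ascent dynamics.
\emph{Nonlinearity}, 24:1831--1842, 2011.

\bibitem{Smale} S. Smale. Morse inequalities for a dynamical system. \emph{Bull.
Amer. Math. Soc.}, 66:43--49, 1960.

\bibitem{Palis} J. Palis. On Morse--Smale dynamical systems. \emph{Topology},
8:385--404, 1969.

\bibitem{FW} H. I. Freedman and P. Waltman. Persistence in models of three
interacting predator-prey populations. \emph{Math. Biosci.}, 68:213--231, 1984.

\bibitem{Oja} E. Oja. A simplified neuron model as a principal component
analyzer. \emph{J. Math. Biol.}, 15:267--273, 1982.

\bibitem{YHM} W.-Y. Yan, U. Helmke and J. B. Moore. Global analysis of Oja's
flow for neural networks. \emph{IEEE Trans. Neural Netw.}, 5:674--683, 1994.

\bibitem{TO} D. Tsuzuki and K. Ohki. Global convergence of Oja's component flow
for general square matrices and its applications. arXiv:2510.00801, 2025.

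\bibitem{PdM} J. Palis and W. de Melo. \emph{Geometric Theory of Dynamical
Systems: An Introduction}. Springer, 1982.

\bibitem{BL} J. Bergh and J. L\"ofstr\"om. \emph{Interpolation Spaces: An
Introduction}. Springer, 1976.

\end{thebibliography}
\end{document}
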